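\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\opt}{OPT}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\title{Agnostic Learning of Arbitrary Mixtures of Markov Chains\\ in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of learning a mixture of $k$ Markov chains on $b$ states from unlabeled trajectories of length $n$. We give an algorithm that runs in time quasi-polynomial in $n$, $b$, $k$ and the inverse accuracy, with no separation, mixing, rank or stationarity assumption. The algorithm is agnostic: for any data distribution, its Hellinger error is at most six times that of the best mixture, plus $\eps$. Known lower bounds show that statistical query algorithms, such as ours, need quasi-polynomial time. The result extends to mixtures of graphical models on a known graph of polylogarithmic treewidth, with interactions of arbitrary strength.
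\end{abstract}

\section{Introduction}

Sequential data often comes from several populations, each with its own dynamics, with no record of which population produced which sequence. The basic model for such data is a mixture of Markov chains. It is used to describe the behavior of web users~\cite{CHM03}, and it is the law of the trajectories of a latent Markov decision process~\cite{KECM21} under a Markov policy. The efficient algorithms known for this model assume that certain matrices have full rank, or that the chains mix quickly and are well separated~\cite{GKV16,ST23,KTT23}. Some assumption is needed to recover the individual chains. None is needed, statistically, to learn the distribution, since the model has only polynomially many parameters.

This paper asks how much \emph{time} is needed to learn the distribution, in the model of~\cite{KMR94}, when nothing is assumed about the chains. The main issue is the dependence on the number of components. Even when each component has independent coordinates, the published algorithms have a power of $k$ in the exponent~\cite{FOS08,CM19}.

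We now define the problem. Let $\Sigma$ be an alphabet of size $b\ge2$, and let $x_0\in\Sigma$ be a fixed dummy symbol. A \emph{Markov chain} on $\Sigma^n$ is a distribution $q(x)=\prod_{j=1}^n q_j(x_j\mid x_{j-1})$. The kernels $q_j$ may vary with $j$ and may have zero entries. A \emph{$k$-mixture} is a convex combination of at most $k$ Markov chains. We treat functions on $\Sigma^n$ as vectors with the Euclidean norm, and write
\[
\dH(p,q)=\|\sqrt p-\sqrt q\|,\qquad H(p,q)=1-\langle\sqrt p,\sqrt q\rangle=\tfrac12\dH(p,q)^2 .
\]
The total variation distance is at most $\dH$. The learner receives independent samples from an arbitrary distribution $P$ on $\Sigma^n$, and competes with
\[
\opt=\min\{\dH(P,Q): Q\text{ is a $k$-mixture}\}.
\]

Our hypotheses take the following form. A \emph{chain function} is a function $\prod_j F_j(x_{j-1},x_j)$, given by real tables $F_j$. An \emph{explicit distribution} of size $S$ is a distribution given as a real linear combination of $S$ chain functions. Running time counts arithmetic operations on real numbers, including comparisons and square roots. Summing out one coordinate at a time gives the following.

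\begin{fact}\label{fact:dp}
A product of two chain functions is a chain function, and the sum of a chain function over a set $\Sigma_1\times\dots\times\Sigma_n$ can be computed in time $O(nb^2)$. Hence, for an explicit distribution $p$, we can compute $p(x_{\le j})$ and $p(\cdot\mid x_{<j})$, and sample from $p$, in time polynomial in $n$, $b$ and its size.
\end{fact}

\subsection{Our Contributions}

Our main result is that arbitrary mixtures of Markov chains can be learned agnostically in quasi-polynomial time.

\begin{theorem}[Learning Algorithm]\label{thm:main}
Let $n\ge2$, $k\ge1$ and $\eps\in(0,1)$. There is an algorithm that, given samples from any distribution $P$ on $\Sigma^n$, outputs an explicit distribution $p$ such that, with probability at least $0.9$,
\[
\dH(P,p)\le 6\cdot\opt+\eps .
\]
Its running time and sample size are $(nbk/\eps)^{O(\log n\,\cdot\,\log(nk/\eps))}$.
\end{theorem}

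In particular, a $k$-mixture is learned to total variation distance $\eps$. When $b$, $k$ and $1/\eps$ are polynomial in $n$, the running time is $n^{O(\log^2n)}$. We know of no published bound for this problem that is subexponential in $\min(n,k)$.

A quasi-polynomial bound is the most one can expect. The uniform distribution on the strings that satisfy a parity constraint on $1+\lfloor\log_2k\rfloor$ bits is a mixture of at most $k$ product distributions. For this reason, statistical query algorithms have complexity $n^{\Omega(\log n)}$ already for $b=2$, $k=n$ and a small constant $\eps$~\cite{BFJ94,CM19}. Our algorithm uses $P$ only to estimate expectations of bounded functions, so it is a statistical query algorithm. In this regime its exponent is therefore within a factor $O(\log n)$ of the best possible in that model.

Theorem~\ref{thm:main} allows large alphabets and many components, so it applies to other models as well.

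\begin{corollary}[Mixtures of Graphical Models]\label{cor:graph}
Let $G$ be a graph on $n$ vertices, given with a tree decomposition of width $t\ge1$. Let $\opt$ be taken over mixtures of $k$ distributions on $\Sigma^n$ that factorize over the cliques of $G$. Then Hellinger error $6\cdot\opt+\eps$ can be achieved in time $(b^{t\log n}k/\eps)^{O(\log n\,\cdot\,\log(nk/\eps))}$.
\end{corollary}

\begin{corollary}[Hidden Regimes with Few Switches]\label{cor:switch}
Consider processes in which a hidden sequence $z\in[k]^n$ with at most $r$ changes is drawn from an arbitrary law, and then each $x_j$ is drawn from a law determined by $(j,z_j,x_{j-1})$. Against this class, Hellinger error $6\cdot\opt+\eps$ can be achieved in time $\exp(O((r+1)^2\log^3(nbk/\eps)))$.
\end{corollary}

Corollary~\ref{cor:switch} covers every hidden Markov model whose hidden state changes a polylogarithmic number of times. Without a limit on the changes, such models can encode noisy parities~\cite{KMR94,MR05}.

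\subsection{Related Work}

Gupta, Kumar and Vassilvitskii~\cite{GKV16} recover a mixture of Markov chains from trajectories of length three under rank conditions, and~\cite{ST23} relaxes these conditions. Kausik, Tan and Tewari~\cite{KTT23} cluster trajectories under mixing and separation assumptions. Spectral methods learn mixtures of trees~\cite{AHHK12} and hidden Markov models~\cite{MR05,HKZ12} under nondegeneracy assumptions. Such assumptions can be weakened or removed if the learner may condition the true process on prefixes of its choice~\cite{MKKZ23,LM25}. Our learner sees only independent trajectories. Robust learning of a single Bayesian network of known structure was studied in~\cite{CDKS18}, assuming that no parental configuration is rare.

The closest assumption-free results concern mixtures of binary product distributions. Feldman, O'Donnell and Servedio~\cite{FOS08} obtained time $(n/\eps)^{O(k^3)}$. Chen and Moitra~\cite{CM19} improved the exponent to $O(k^2)$, obtained time $O_k(n^{O(\log k)})\poly(1/\eps)$ for mixtures of subcubes, and discussed the question of a logarithmic exponent for all product mixtures. For Gaussian location mixtures, see~\cite{DK20,DD26}.

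We use several known ideas. Densities that are positive semidefinite quadratic forms in a feature map appear in~\cite{RC21}, and were recently applied to Gaussian mixtures~\cite{PSD26}. Lemma~\ref{lem:fit} is the first-order condition for mixture likelihoods~\cite{Lin83}, reached by greedy updates as in~\cite{LB99}. Sweeping over the coordinates while extending and trimming a set of candidates is a method from quantum many-body algorithms~\cite{LVV15,BBK25}. Lemma~\ref{lem:round} is a form of the filtering method of robust statistics~\cite{DKK16}. Finally, using a mistake bound to limit the number of corrections that must be guessed is a device of~\cite{BPS09,DKM20}. Here a cumulative Hellinger loss plays the role of the mistake bound. Our main new ingredient is the compression step, Proposition~\ref{prop:compress}.

\subsection{Organization}

Section~\ref{sec:algo} gives the algorithm and derives Theorem~\ref{thm:main} from the compression step. Section~\ref{sec:background} collects facts about the Hellinger distance, and Section~\ref{sec:compress} establishes the compression step. Section~\ref{sec:open} lists open problems. The corollaries are proved in Appendix~\ref{app:cor}.

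\section{Upper Bound: From Compression to Agnostic Learning}\label{sec:algo}

The algorithm learns the marginals of $P$ on longer and longer prefixes, alternating between two steps. The first turns a linear space of functions into a hypothesis. Throughout, $0/0=0$.

\begin{lemma}[Fitting]\label{lem:fit}
Suppose we are given $S$ chain functions that span a nonzero space $W\subseteq\R^{\Sigma^m}$, samples from a distribution $P$ on $\Sigma^m$, and $\beta,\delta\in(0,1)$. In time $\poly(S,m,b,1/\beta,\log(1/\delta))$ we can find an explicit distribution $p$ of size at most $S^2$ such that, with probability $1-\delta$, every $\psi\in W$ vanishes wherever $p$ does and satisfies
\begin{equation}\label{eq:fit}
\E_{x\sim P}\big[\psi(x)^2/p(x)\big]\le(1+\beta)\|\psi\|^2 .
\end{equation}
\end{lemma}

The second step turns a hypothesis $p$ back into a linear space. For any Markov chain $q$, this space captures the part of $\sqrt q$ on which $p$ is not much smaller than $q$. The dimension of the space does not depend on the size of $p$, so the two steps can be repeated without any growth.

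\begin{proposition}[Compression]\label{prop:compress}
Let $m\le n$ and $\alpha\in(0,1/e]$. There is a randomized algorithm that, given an explicit distribution $p$ on $\Sigma^m$, outputs at most $S=(nb/\alpha)^{O(\log n\,\cdot\,\log(1/\alpha))}$ chain functions, in time polynomial in $S$ and the size of $p$. Their span $V$ is nonzero and closed under multiplication by each indicator $\one[x_m=s]$.

For each Markov chain $q$ on $\Sigma^m$, with probability at least $1-2\alpha$ there are a set $E\subseteq\Sigma^m$ and a function $0\le f\le\sqrt q$ such that:
\begin{itemize}
\item (Coverage) $q(\{x\notin E: p(x)\ge\alpha q(x)\})\le n\alpha$.
\item (Damped Approximation) $f^2\ge\sqrt\alpha\,q$ on $E$, and $\dist(f,V)^2\le n\alpha$.
\item (Plain Approximation) $\dist(\sqrt q,V)^2\le q(E^c)+n\alpha$.
\end{itemize}
\end{proposition}

For $m=0$ the proposition holds trivially, with $V=\R$, $f=1$ and $E$ consisting of the empty string. The general case is proved in Section~\ref{sec:compress}. We first prove the lemma, and then combine the two statements.

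\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Use Fact~\ref{fact:dp} to compute an orthonormal basis $\phi=(\phi_1,\dots,\phi_R)$ of $W$, and let $\lambda=\beta/5$. For any matrix $\rho\succeq(\lambda/R)I$ of trace one, $p_\rho=\phi^T\rho\,\phi$ is an explicit distribution of size at most $S^2$. It vanishes only where $\phi=0$, and we omit these points from all expectations below. Let
\[
M(\rho)=\E_P[\phi\phi^T/p_\rho],\qquad \Phi(\rho)=\E_P\big[\ln(p_\rho/\|\phi\|^2)\big]\in[\ln(\lambda/R),0].
\]
The matrix inside the first expectation has norm at most $R/\lambda$. So we can estimate $M(\rho)$ to spectral error $\lambda$ from fresh samples.

Start with $\rho=I/R$. If the estimate is $\preceq(1+4\lambda)I$, output $p_\rho$. In this case $M(\rho)\preceq(1+\beta)I$, which is~\eqref{eq:fit}. Otherwise, symmetric Gaussian elimination gives a unit vector $v$ with $v^TM(\rho)v\ge1+3\lambda$. Set $\rho'=(1-\lambda)vv^T+(\lambda/R)I$, replace $\rho$ by $(1-\eta)\rho+\eta\rho'$ with $\eta=\lambda^3/(2R^2)$, and repeat.

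The ratio $Z=p_{\rho'}/p_\rho$ lies in $[0,R/\lambda]$, and $\E_PZ=\tr(\rho'M(\rho))\ge(1-\lambda)(1+3\lambda)\ge1+\lambda$. Since $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$, the update increases $\Phi$ by at least $\eta\lambda-\eta^2R^2/\lambda^2=\lambda^4/(4R^2)$. Hence there are at most $4R^2\lambda^{-4}\ln(R/\lambda)$ updates when all estimates are accurate. We halt after that many in any case, and take a union bound over the estimates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $\beta=\eps^2/(100kn^2)$ and $\alpha=\beta^4$. The algorithm is as follows.
\begin{itemize}
\item Let $p_0$ be the point mass on the empty string.
\item For $j=1,\dots,n$:
\begin{itemize}
\item Apply Proposition~\ref{prop:compress} to $p_{j-1}$ to get a space $V_{j-1}$. Let $W_j=V_{j-1}\otimes\R^\Sigma$.
\item Apply Lemma~\ref{lem:fit}, with $\delta=1/(100n)$, to $W_j$ and the marginal of $P$ on the first $j$ coordinates. Call the result $p_j$.
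\end{itemize}
\item Return $p_n$.
\end{itemize}
Each $W_j$ is spanned by $(nbk/\eps)^{O(\log n\,\cdot\,\log(nk/\eps))}$ chain functions, which gives the stated time and sample size.

Fix an optimal mixture $Q=\sum_iw_iq^{(i)}$. With probability at least $1-0.01-2nk\alpha\ge0.9$, all fitting steps succeed, and the conclusion of Proposition~\ref{prop:compress} holds in every round for every component. Assume this from now on.

\paragraph{No component is lost.}
Fix a component $q$, and define the events
\[
A_j=\{P(x_{\le i})\ge\beta\,q(x_{\le i})\text{ for all }i\le j\},\qquad
U_j=\{p_j(x_{\le j})<\alpha\,q(x_{\le j})\}.
\]
On $A_j\cap U_j$, the data supports $q$ but the hypothesis does not. We claim that
\begin{equation}\label{eq:induction}
q(A_j\cap U_j)\le q(A_{j-1}\cap U_{j-1})+5n\beta .
\end{equation}
Let $E$ and $f$ be given by Proposition~\ref{prop:compress} in round $j$, for the marginal of $q$ on $\Sigma^{j-1}$. The map
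\begin{equation}\label{eq:extend}
\varphi\ \mapsto\ \varphi^+,\qquad \varphi^+(x_{\le j})=\varphi(x_{<j})\sqrt{q_j(x_j\mid x_{j-1})},
\end{equation}
is an isometry. It sends $V_{j-1}$ into $W_j$, because $V_{j-1}$ is closed under multiplication by $\one[x_{j-1}=s]$. So the projection $\psi$ of $f^+$ onto $W_j$ has $\|\psi\|\le1$ and $\|\psi-f^+\|^2\le n\alpha$.

Let $Z=A_j\cap U_j\cap\{x_{<j}\in E\}$, viewed as a subset of $\Sigma^j$. On $Z$ we have $P\ge(\beta/\alpha)p_j$, so~\eqref{eq:fit} gives $\|\psi\one_Z\|^2\le2\alpha/\beta$. Therefore
\[
q(Z)\le\alpha^{-1/2}\|f^+\one_Z\|^2\le\alpha^{-1/2}\Big(\frac{4\alpha}{\beta}+2n\alpha\Big)=4\beta+2n\beta^2\le4n\beta .
\]
A string in $(A_j\cap U_j)\setminus Z$ either lies in $A_{j-1}\cap U_{j-1}$, or lies outside $U_{j-1}$ and has $x_{<j}\notin E$. By Coverage, the second case has $q$-mass at most $n\alpha\le n\beta$. This proves~\eqref{eq:induction}. Since $U_0$ is empty, $q(A_j\cap U_j)\le5n^2\beta$ for all $j$.

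\paragraph{The last space approximates the mixture.}
In round $n$, Plain Approximation, Coverage and~\eqref{eq:extend} give
\begin{equation}\label{eq:component}
\dist(\sqrt q,W_n)^2\le q(U_{n-1})+2n\alpha\le q(A_n^c)+6n^2\beta .
\end{equation}
If $q$ has weight at least $4\beta$, then $\beta q\le Q/4$. So $A_n^c$ is contained in the event that $P(x_{\le j})<Q(x_{\le j})/4$ for some $j$. Apply Lemma~\ref{lem:hellinger}(a) below to the pair $(Q,P)$, stopping at the first such $j$, or at $n$ if there is none. It shows that this event has $Q$-mass at most $8H(P,Q)=4\opt^2$. The other components have total weight at most $4k\beta$.

Let $\psi_i$ be the projection of $\sqrt{q^{(i)}}$ onto $W_n$, and let $F=\sum_iw_i\psi_i^2$. Then $\|\sqrt F\|\le1$. The triangle inequality in $\R^k$, applied at each $x$, and~\eqref{eq:component} give
\[
\|\sqrt F-\sqrt Q\|^2\le\sum_iw_i\big\|\psi_i-\sqrt{q^{(i)}}\big\|^2\le4\opt^2+(4k+6n^2)\beta\le4\opt^2+0.09\eps^2 .
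\]
Hence $\Delta:=\|\sqrt P-\sqrt F\|\le3\opt+0.3\eps$.

\paragraph{The hypothesis is accurate.}
Let $J=\sqrt{PF}$, which vanishes wherever $p_n$ does. Applying~\eqref{eq:fit} to each $\psi_i$,
\[
\|\sqrt J-\sqrt{p_n}\|^2\le\sum_x\frac{(J-p_n)^2}{p_n}
\le(1+\beta)\|\sqrt F\|^2-2\langle\sqrt P,\sqrt F\rangle+1\le\Delta^2+\beta .
\]
At each point $\sqrt J$ lies between $\sqrt P$ and $\sqrt F$, so $\|\sqrt P-\sqrt J\|\le\Delta$. We conclude that $\dH(P,p_n)\le2\Delta+\sqrt\beta\le6\opt+\eps$.
\end{proof}

\section{Additional Background for the Compression Step}\label{sec:background}

We need to compare the Hellinger distance between two processes with the sum of their one-step distances. Such comparisons are classical in the theory of Hellinger processes~\cite{JS03}, and we include a proof of the form we use.

Let $p,q$ be distributions on $\Sigma^m$. At prefixes of probability zero, fix their conditional laws arbitrarily; for a Markov chain, use its kernels. For $x\sim p$, put
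\[
Y_j=\sqrt{\frac{q(x_{\le j})}{p(x_{\le j})}},\qquad
d_j=\dH\big(p(\cdot\mid x_{<j}),\,q(\cdot\mid x_{<j})\big)^2,\qquad D_j=d_1+\dots+d_j .
\]

\begin{lemma}\label{lem:hellinger}
Let $H=H(p,q)$.
\begin{itemize}
\item[(a)] For every stopping time $\sigma\le m$, we have $\E(1-Y_\sigma)^2\le2H$.
\item[(b)] $H/21\le\E\min(D_m,1)\le12H$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $Y_0=1$, $\E Y_m=1-H$, and
\[
\E[Y_j\mid x_{<j}]=Y_{j-1}(1-d_j/2),\qquad \E[Y_j^2\mid x_{<j}]\le Y_{j-1}^2 .
\]
By optional stopping, $\E Y_\sigma\ge1-H$ and $\E Y_\sigma^2\le1$. This gives (a).

Write $D=D_m$. The process $Y_je^{D_j/2}$ is a supermartingale, so $\E[Y_m(1+D/2)]\le1$, that is, $\E[Y_mD]\le2H$. Considering the cases $Y_m\ge1/2$ and $Y_m<1/2$ shows that $\min(D,1)\le2Y_mD+4(1-Y_m)^2$. The upper bound in (b) follows.

For the lower bound, let $Y^*=\max_jY_j$, and let $\sigma$ be the largest $j\ge0$ with $D_j\le1$. This is a stopping time, since $d_{j+1}$ is determined by $x_{\le j}$. Then
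\[
H=(1-\E Y_\sigma)+\E[Y_\sigma-Y_m]\le\tfrac12\E\sum_{j\le\sigma}Y_{j-1}d_j+\E\big[Y_\sigma\one[D>1]\big]\le\tfrac32\E[Y^*\min(D,1)] .
\]
By (a), $\Pr[Y^*>y]\le2H/(y-1)^2$ for $y>1$, so $\E(Y^*-7)_+\le H/3$. Hence $H\le\frac{21}2\E\min(D,1)+H/2$.
\end{proof}

\section{The Compression Step}\label{sec:compress}

This section proves Proposition~\ref{prop:compress}. After an informal overview (Section~\ref{sec:overview}), we give the construction and reduce the proposition to three lemmas (Section~\ref{sec:construction}). These are proved in Sections~\ref{sec:round}--\ref{sec:atoms}.

\subsection{Overview of Techniques}\label{sec:overview}

\paragraph{Obstacles.}
One might try to list all chains $q$ with $p\ge\alpha q$, up to small distance. No short list exists. Suppose that the first step picks one of many disjoint regions of the state space, and that in each region $p$ mixes two very different behaviors. Choosing one behavior per region gives exponentially many chains, far from each other, with $p\ge q/2$.

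A second obstacle arises even if we know a chain $g$ close to $q$. For product distributions, the expansion of $\sqrt q$ around $\sqrt g$ in the number of perturbed coordinates converges quickly. A Markov chain, however, can enter a rare region where $q$ and $g$ disagree and stay there for $n$ steps. The terms of the expansion are then very large.

\paragraph{Our Approach: Approximation at Every Scale.}
We list pieces of chains. For each time interval $I$, we condition $p$ on a random prefix ending where $I$ begins, and round the resulting law on $I$ to a Markov chain. If $p\ge\alpha q$, then over any partition of time into intervals, the Hellinger losses of $p$ as a predictor of $q$ typically sum to $O(\log(1/\alpha))$. So the pieces have small total error at each level of a binary tree of intervals.

We then represent $\sqrt q$ recursively. On each interval we use a single piece for the part of $\sqrt q$ that it explains, and split the interval in two for the rest. Because the state at the midpoint is observed, the terms produced by a split are orthogonal. Their squared norms can therefore be treated as probabilities, and a rare region contributes no more than its probability. An interval is split with probability comparable to its error, so $O(\log n\cdot\log(1/\alpha))$ pieces suffice.

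\subsection{The Construction}\label{sec:construction}

The pieces are produced by the following procedure. We set $C_0=12100$.

\begin{lemma}[Rounding to a Chain]\label{lem:round}
Suppose we can compute the conditional laws $p(\cdot\mid x_{<j})$ of a distribution $p$ on $\Sigma^m$. With $\poly(m,b,1/\xi,\log(1/\delta))$ such computations and other operations, we can find a Markov chain $g$ such that, with probability $1-\delta$, every Markov chain $q$ on $\Sigma^m$ satisfies
\[
\dH(q,g)^2\le C_0\,H(p,q)+\xi .
\]
\end{lemma}

For an interval $I=(a,a']=\{a+1,\dots,a'\}$, write $a(I)=a$. Let $p_I(\cdot\mid y)$ be the law of $x_I$ under $p$, given $x_{\le a}=y$. For a chain $q$, let $q_I(\cdot\mid s)$ be the law of $x_I$ when its kernels are run from $x_a=s$. The parameters are
\[
h=\lceil\log_2n\rceil,\quad L=\ln(1/\alpha),\quad T=\lceil nb/\alpha^3\rceil,\quad
\Lambda=2C_0hL,\quad B=\lceil1+3(2\Lambda+hL)\rceil .
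\]
Note that $h+1\le n$.

Draw $T$ independent \emph{anchors} $y\sim p$. For each anchor $y$ and each interval $I\subseteq(0,m]$, apply Lemma~\ref{lem:round} to $p_I(\cdot\mid y_{\le a(I)})$, with $\xi=1/n$ and $\delta=\alpha/(n^2T)$. Let $\cG_I$ be the resulting set of chains on $\Sigma^I$.

\begin{definition}[Atoms]
An \emph{atom} on $I=(a,a']$ is a function $\sqrt{g(x_I)}\,\one[x_{a'}=s]$ with $g\in\cG_I$ and $s\in\Sigma$. If $|I|=1$, the indicators $\one[x_{a'}=s]$ are also atoms. Let $V_I^r$ be the span of all products of at most $r$ atoms whose intervals partition $I$, with $V_I^0=\{0\}$.
\end{definition}

The algorithm outputs the products that span $V=V^B_{(0,m]}$. These are chain functions, and there are at most $(n^2(T+1)b+1)^B=(nb/\alpha)^{O(hL)}$ of them. Multiplying such a product by $\one[x_m=s]$ either leaves it unchanged or makes it zero. So $V$ has the required closure property, and it is nonzero because it contains $\sqrt g$ for $g\in\cG_{(0,m]}$.

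For the analysis, fix a chain $q$. Build a binary tree of intervals by splitting $(0,m]$ as evenly as possible, down to single coordinates. It has fewer than $n$ internal nodes, at depths $0,\dots,h-1$. Define
\[
\kappa_I(s)=\min_{g\in\cG_I}\dH\big(q_I(\cdot\mid s),g\big)^2,\qquad
c_\ell(x)=\sum_{I\text{ internal, of depth }\ell}\kappa_I(x_{a(I)}),\qquad
c(x)=\sum_{\ell<h}c_\ell(x).
\]
We call $c(x)$ the \emph{cost} of $x$. Let $\Pi_\ell$ be the partition of $(0,m]$ formed by the nodes of depth $\ell$ and the leaves of smaller depth.

\begin{lemma}[The Cost Is Small]\label{lem:cost}
With probability at least $1-2\alpha$ over the construction,
\[
q\big(\{x: p(x)\ge\alpha q(x)\text{ and }c(x)>\Lambda\}\big)\le(h+1)\alpha .
\]
\end{lemma}

\begin{lemma}[Few Atoms Suffice]\label{lem:atoms}
Let $\theta\ge0$ and $f=\sqrt q\,e^{-\theta c}$. For every outcome of the construction,
\[
\dist(f,V)^2\le\sum_{x:\,c(x)>2\Lambda}f(x)^2+h\alpha .
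\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:compress}]
Let $E=\{c\le\Lambda\}$. Coverage is Lemma~\ref{lem:cost}. Plain Approximation follows from Lemma~\ref{lem:atoms} with $\theta=0$. For Damped Approximation, take $\theta=L/(4\Lambda)$. Then $f^2\ge\sqrt\alpha\,q$ on $E$, and $f^2\le\alpha q$ where $c>2\Lambda$. So $\dist(f,V)^2\le(h+1)\alpha$.
\end{proof}

\subsection{Rounding to a Markov Chain}\label{sec:round}

It is not enough to average the predictions of $p$ at each state. A rare family of trajectories may be the majority at a state that typical trajectories occasionally visit, and it may be so at every time step. We therefore reduce the weight of \emph{both} sides of each disagreement, so that a rare family soon runs out of weight.

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Expectations are over $x\sim p$, which we can sample. Let $u_j=u_j(x)=\sqrt{p(\cdot\mid x_{<j})}$, a nonnegative unit vector in $\R^\Sigma$. Start with weights $\omega_0\equiv1$. In step $j$, define
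\[
\pi(s)=\E\big[\omega_{j-1}\one[x_{j-1}=s]\big],\qquad N(s)=\E\big[\omega_{j-1}\one[x_{j-1}=s]\,u_j\big].
\]
Compute their empirical versions $\hat\pi,\hat N$ on one fresh sample. By Hoeffding's inequality, with probability $1-\delta$ we have $|\hat\pi(s)-\pi(s)|\le\tau$ and $\|\hat N(s)-N(s)\|\le\tau$ in all steps and for all $s$, where $\tau=\xi/(1512mb)$. Set
\[
\mu_j(s)=\hat N(s)/\hat\pi(s),\qquad \omega_j=\omega_{j-1}\,\langle u_j,\mu_j(x_{j-1})\rangle .
\]
If $\hat\pi(s)=0$, let $\mu_j(s)$ be any nonnegative unit vector. In both cases $\mu_j(s)$ is a convex combination of nonnegative unit vectors. So it is nonzero, and $0\le\omega_j\le\omega_{j-1}$. We output the chain $g$ with $\sqrt{g_j(\cdot\mid s)}=\mu_j(s)/\|\mu_j(s)\|$.

Fix any chain $q$, and let $d_j,D_j$ be as in Section~\ref{sec:background} for the pair $(p,q)$. Let $r_j=\omega_{j-1}-\omega_j$ be the weight removed in step $j$. Let $r_j^\circ$ be the weight that would be removed if $\mu_j(s)$ were replaced by $N(s)/\pi(s)$. Since $\|\pi(s)\mu_j(s)-N(s)\|\le2\tau$, we have $\E|r_j-r_j^\circ|\le2b\tau$.

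Define a measure on pairs of strings by
\[
\Gamma(x,x')=p(x)\,\omega_{j-1}(x)\,p(x')\,\omega_{j-1}(x')\,\one[x_{j-1}=x'_{j-1}]\,/\,\pi(x_{j-1}).
\]
It is symmetric, with marginals $p\,\omega_{j-1}$. For unit vectors, $1-\langle u,u'\rangle=\frac12\|u-u'\|^2$. So every function $\chi$ satisfies
\[
\E[\chi\,r_j^\circ]=\sum_{x,x'}\Gamma(x,x')\,\chi(x)\cdot\tfrac12\|u_j(x)-u_j(x')\|^2 .
\]
On the support of $\Gamma$, the Markov chain $q$ makes the same prediction for $x$ and $x'$. Hence $\frac12\|u_j(x)-u_j(x')\|^2\le d_j(x)+d_j(x')$. Let $\chi_j=\one[D_j>1]$. Using $1\le\chi_j(x)+\chi_j(x')+(1-\chi_j(x))(1-\chi_j(x'))$ and symmetry, we get
\[
\E r_j^\circ\le2\E[\chi_jr_j^\circ]+2\E[(1-\chi_j)d_j] .
\]
The same bound holds with $r_j$ in place of $r_j^\circ$, up to an additive $6b\tau$. For every $x$, both $\sum_j\chi_jr_j$ and $\sum_j(1-\chi_j)d_j$ are at most $\min(D_m,1)$. Summing over $j$ and applying Lemma~\ref{lem:hellinger}(b),
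\[
\E[1-\omega_m]\le4\E\min(D_m,1)+6mb\tau\le48H(p,q)+6mb\tau .
\]

Now let $d'_j,D'_j$ be the same quantities for the pair $(p,g)$. Since $\|\mu_j(s)\|\le1$, we have $\langle u_j,\mu_j(x_{j-1})\rangle\le1-d_j'/2$. Therefore $1-\omega_m\ge1-e^{-D'_m/2}\ge\frac13\min(D'_m,1)$. By Lemma~\ref{lem:hellinger}(b),
\[
H(p,g)\le63\,\E[1-\omega_m]\le3024\,H(p,q)+378mb\tau .
\]
Finally, $\dH(q,g)^2\le4H(p,q)+4H(p,g)\le C_0H(p,q)+\xi$.
\end{proof}

\subsection{Bounding the Cost}\label{sec:cost}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
For $I=(a,a']$, let
\[
H_I(x)=H\big(p_I(\cdot\mid x_{\le a}),\,q_I(\cdot\mid x_a)\big),
\]
with $H_I(x)=0$ if $p(x_{\le a})=0$. Let $\delta_I(s)$ be the minimum of $H_I(y)$ over anchors $y$ with $y_a=s$, or $1$ if there is no such anchor. With probability $1-\alpha$ all calls to Lemma~\ref{lem:round} succeed. In that case
\begin{equation}\label{eq:kappa}
\kappa_I(s)\le C_0\,\delta_I(s)+1/n\qquad\text{for all $I$ and $s$},
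\end{equation}
where we use $\kappa_I(s)\le2$ if no anchor has $y_a=s$.

Call $x$ \emph{exceptional} if $H_I(x)<\delta_I(x_{a(I)})$ for some internal node $I$. Fix $I$ and $s$, and consider the $T$ anchors together with a fresh $x\sim p$. Among those of these $T+1$ strings that are in state $s$ at time $a(I)$, at most one is the unique minimizer of $H_I$. By exchangeability, it is $x$ with probability at most $1/(T+1)$. So the expected $p$-mass of the exceptional strings is at most $nb/T\le\alpha^3$. With probability $1-\alpha$ this mass is at most $\alpha^2$, and then the exceptional strings with $p\ge\alpha q$ have $q$-mass at most $\alpha$.

Now draw $x\sim q$ and let $Y_a=\sqrt{p(x_{\le a})/q(x_{\le a})}$. For $I=(a,a']$,
\[
\E[Y_{a'}\mid x_{\le a}]=Y_a\,(1-H_I(x))\le Y_a\,e^{-H_I(x)} .
\]
Since $H_I(x)$ depends only on $x_{\le a}$, it follows that $\E[Y_m\exp(\sum_{I\in\Pi_\ell}H_I(x))]\le1$ for each $\ell$. By Markov's inequality, outside a set of $q$-mass $h\alpha$, this random variable is at most $1/\alpha$ for all $\ell<h$.

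Take $x$ outside that set, not exceptional, and with $p(x)\ge\alpha q(x)$. Then $Y_m\ge\sqrt\alpha$, so $\sum_{I\in\Pi_\ell}H_I(x)\le\frac32L$. By~\eqref{eq:kappa}, $c_\ell(x)\le\frac32C_0L+1\le2C_0L$. Hence $c(x)\le\Lambda$.
\end{proof}

\subsection{From Small Cost to Few Atoms}\label{sec:atoms}

We use three properties of the spaces $V_I^r$, all immediate from the definition.
\begin{itemize}
\item[(V1)] They increase with $r$, and $V_I^{|I|}=\R^{\Sigma^I}$.
\item[(V2)] If $I$ has children $I_1,I_2$, then $V_{I_1}^{r_1}\otimes V_{I_2}^{r_2}\subseteq V_I^{r_1+r_2}$.
\item[(V3)] For $I=(a,a']$, multiplication by $\one[x_{a'}=s]$ preserves $V_I^r$. Being self-adjoint, it commutes with the orthogonal projection onto $V_I^r$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:atoms}]
For a node $I=(a,a']$ and a starting state $x_a=s$, define functions on $\Sigma^I$ by
\[
f_{I,s}(x_I)=\sqrt{q_I(x_I\mid s)}\;\exp\Big(-\theta\sum_{I'\subseteq I\text{ internal}}\kappa_{I'}(x_{a(I')})\Big),\qquad
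f_{I,s,s'}=f_{I,s}\cdot\one[x_{a'}=s'] .
\]
At the root, with $s=x_0$, the first function is $f$. If $I$ has left child $I_1$ and right child $I_2$, the Markov property gives
\begin{equation}\label{eq:split}
f_{I,s,s'}=e^{-\theta\kappa_I(s)}\sum_{z\in\Sigma}f_{I_1,s,z}\otimes f_{I_2,z,s'} .
\end{equation}

\paragraph{A random experiment.}
For each pair $(I,s)$ we construct an experiment with three outputs: a path $x_I\sim q_I(\cdot\mid s)$, a status (\emph{alive} or not), and an integer $K_I\ge1$. It will satisfy, for all paths $y$, end states $s'$ and integers $r\ge0$,
\begin{align}
\Pr[x_I=y,\ \text{alive}]&=f_{I,s}(y)^2,\label{eq:alive}\\
\Pr[x_{a'}=s',\ \text{alive},\ K_I>r]&\ge\dist(f_{I,s,s'},V_I^r)^2.\label{eq:tail}
\end{align}
Note that~\eqref{eq:alive} implies the case $r=0$ of~\eqref{eq:tail}, with equality.

At a leaf, take one step of $q$, declare the node alive, and set $K_I=1$. Both conditions hold by (V1).

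At an internal node, run the experiment for $(I_1,s)$, and let $z$ be its end state. Then run the experiment for $(I_2,z)$ with fresh randomness, and concatenate the two paths. Declare $I$ alive if both children are alive and an independent coin, with success probability $e^{-2\theta\kappa_I(s)}$, succeeds. By~\eqref{eq:split}, this gives~\eqref{eq:alive}. Let $\tilde K=K_{I_1}+K_{I_2}$. We claim that
\begin{equation}\label{eq:conv}
\Pr[x_{a'}=s',\ \text{alive},\ \tilde K>r]\ge\dist(f_{I,s,s'},V_I^r)^2 .
\end{equation}

To see this, write $f_{I_1,s,z}=\sum_{i\ge1}v_{z,i}$, where $v_{z,i}$ lies in $V_{I_1}^i$ and is orthogonal to $V_{I_1}^{i-1}$. Write $f_{I_2,z,s'}=\sum_{i'\ge1}v'_{z,i'}$ in the same way. By (V3), $v_{z,i}$ is supported on paths that end in $z$. So the vectors $v_{z,i}\otimes v'_{z,i'}$ are mutually orthogonal as $(z,i,i')$ varies. By (V2), they lie in $V_I^{i+i'}$. Therefore
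\[
\dist(f_{I,s,s'},V_I^r)^2\le e^{-2\theta\kappa_I(s)}\sum_z\ \sum_{i+i'>r}\|v_{z,i}\|^2\,\|v'_{z,i'}\|^2 .
\]
Fix $z$, and compare two measures on the positive integers: $i\mapsto\|v_{z,i}\|^2$, and $i\mapsto\Pr[I_1\text{ ends in }z,\text{ is alive, and }K_{I_1}=i]$. By~\eqref{eq:alive} and~\eqref{eq:tail} for $I_1$, they have the same total mass, and every upper tail of the second is at least that of the first. The analogous statement holds for $I_2$. This ordering is preserved by convolution, which proves~\eqref{eq:conv}.

It remains to define $K_I$. For each $s'$, let $\eta_{s'}=\dist(f_{I,s,s'},V_I^1)^2$. This is at most $\|f_{I,s,s'}\|^2=\Pr[x_{a'}=s',\text{ alive}]$. Inside the event $\{x_{a'}=s',\text{ alive}\}$, mark a subevent of probability exactly $\eta_{s'}$ on which $\tilde K$ is as large as possible, using extra randomness to break ties. Let $X_I$ be the indicator of the union of the marked events. Set
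\[
K_I=\tilde K\ \text{ if }X_I=1,\qquad K_I=1\ \text{ otherwise}.
\]
For $r\ge1$, the left side of~\eqref{eq:tail} equals the minimum of $\eta_{s'}$ and the left side of~\eqref{eq:conv}. Both are at least $\dist(f_{I,s,s'},V_I^r)^2$. So~\eqref{eq:tail} holds, and the construction is complete.

Since $K_I-1\le(K_{I_1}-1)+(K_{I_2}-1)+X_I$, the value $K$ at the root satisfies
\begin{equation}\label{eq:count}
K\le1+\sum_{\ell<h}S_\ell,\qquad\text{where}\quad S_\ell=\sum_{I\text{ internal, of depth }\ell}X_I .
\end{equation}

\paragraph{Few nodes are marked.}
Consider the experiment for $(I,s)$ with $I$ internal, and let $\zeta=1-\|f_{I,s}\|^2$ be the probability that it is not alive. Since $0\le f_{I,s}\le\sqrt{q_I(\cdot\mid s)}$, we have $\|f_{I,s}-\sqrt{q_I(\cdot\mid s)}\|^2\le\zeta$. Let $g\in\cG_I$ attain $\kappa_I(s)$. Each function $\sqrt g\,\one[x_{a'}=s']$ is an atom, so
\[
\Pr[X_I=1]=\sum_{s'}\eta_{s'}\le\|f_{I,s}-\sqrt g\|^2\le2\zeta+2\kappa_I(s).
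\]
A marked node is alive, and hence
\begin{equation}\label{eq:mgf}
\E\big[\one[\text{alive}]\,(3/2)^{X_I}\big]=1-\zeta+\tfrac12\Pr[X_I=1]\le1+\kappa_I(s)\le e^{\kappa_I(s)} .
\end{equation}

The root experiment runs the experiments for the intervals of $\Pi_\ell$ from left to right. Each starts at the end state of the previous one and uses fresh randomness. If the root is alive, so are all of them. Applying~\eqref{eq:mgf} to each internal node of $\Pi_\ell$ in turn gives
\[
\E\big[\one[\text{root alive}]\,(3/2)^{S_\ell}\,e^{-c_\ell(x)}\big]\le1 .
\]
Recall that $\ln(3/2)>1/3$. By Markov's inequality, the probability that the root is alive and $S_\ell>3(c_\ell(x)+L)$ is at most $\alpha$. By~\eqref{eq:count} and the choice of $B$,
\[
\Pr[\text{root alive},\ K>B]\le\Pr[\text{root alive},\ c(x)>2\Lambda]+h\alpha .
\]
By (V3) and~\eqref{eq:tail}, summed over the end state, the left side is at least $\dist(f,V)^2$. By~\eqref{eq:alive}, the probability on the right is $\sum_{c(x)>2\Lambda}f(x)^2$.
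\end{proof}

\section{Conclusions and Open Problems}\label{sec:open}

We have shown that mixtures of Markov chains can be learned in quasi-polynomial time from passive observations, with no assumptions on the chains and with a constant-factor agnostic guarantee. Several questions remain.
\begin{itemize}
\item Can the exponent be reduced to $O(\log(k/\eps))$? One factor of $\log n$ comes from the depth of the tree of intervals. The other dependence on $n$ comes from the errors accumulated over $n$ rounds. In particular, our bound is not polynomial for fixed $k$.
\item Our hypothesis need not be a mixture of $k$ chains, and our sample size is quasi-polynomial. Is there a quasi-polynomial time learner that is proper, or that uses polynomially many samples?
\item Corollary~\ref{cor:graph} needs a known common graph. Does a similar bound hold for mixtures of trees whose structures are unknown and differ between components?
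\end{itemize}

\appendix
\section{Proofs of Corollaries~\ref{cor:graph} and~\ref{cor:switch}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:graph}]
A tree decomposition of width $t$ can be converted in polynomial time into a path decomposition of width $w=O(t\log n)$~\cite{BGHK95}. By removing redundant bags and repeating the last one, we may assume that there are exactly $n$ bags. Encode $x\in\Sigma^n$ by the sequence of its restrictions to the bags. This is an injective map into strings of length $n$ over an alphabet of size $b^{w+1}$. Its image consists of the sequences of bag assignments in which consecutive bags agree on their common vertices.

Every clique of $G$ lies in some bag. So a distribution that factorizes over the cliques becomes a product of nonnegative functions of consecutive symbols, and any such distribution is a Markov chain. The encoding preserves Hellinger distance. Theorem~\ref{thm:main} therefore learns the encoded data to error $6\cdot\opt+\eps$ in the stated time.

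Decode by reading each variable from the first bag that contains it. Decoding does not increase Hellinger distance. The preimage of a string under decoding is a product set, so by Fact~\ref{fact:dp} the decoded hypothesis can be both sampled and evaluated.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:switch}]
Given $z$, the process is a Markov chain. At most $(nk)^{r+1}$ sequences $z$ have at most $r$ changes. Apply Theorem~\ref{thm:main} with this number of components.
\end{proof}

\end{document}
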